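# Historical Exploration Converges, Oscillates or Collapses Depending on Its Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome-based exploration pays a language model a bonus of $1/\sqrt N$ for an answer it has already produced $N$ times. Its three variants, UCB, UCB-Mean and UCB-Con, differ only in a baseline, so they share one expected gradient. We ask what they do to the *current* policy on a question that stays unsolved. In a tabular softmax model we prove that they have three different limits. UCB-Mean converges to the uniform policy at rate $t^{-1/4}$, yet its answer counts have exactly twice the asymptotic covariance of independent uniform sampling. UCB oscillates forever, with an explicit limit law in the case of two answers. UCB-Con collapses: only $\Theta(\log^2T)$ of its first $T$ batches are expected to contain two different answers. With two answers these results hold for every step size and initialization. With more answers, the collapse holds for the unmodified update, and the other two limits hold globally after a scalar damping of the step size.

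| Rule | Centered logits at step $t$ | Imbalance of the answer counts |
|---|---|---|
| UCB-Mean | order $t^{-1/4}$ | order $t^{1/2}$ |
| UCB | order $1$ | order $t^{3/4}$ |
| UCB-Con | divergent | order $t$ |

*Table 1: Three estimators of one gradient. The last two rows describe most times on a logarithmic scale. With three or more answers, the first two rows use the damped step of Section 2.1.*

## 1 Introduction

Reinforcement learning (RL) with a correctness reward gives no signal on a question for which every sampled answer is wrong. Song, Kempe and Munos (2025) supply one through *historical exploration*, a bonus for final answers that have rarely been seen. They try the bonus with no baseline, a leave-one-out baseline and a constant baseline. The three perform differently, although a baseline does not change the expected gradient.

They also warn that a diverse history need not produce a diverse model, because a deterministic policy that repeats the least-counted answer maximizes the bonus. But training follows a noisy gradient of the bonus, and the resulting samples change the bonus in turn. Their theory treats bandit algorithms that maximize an index, and does not cover this feedback loop. We therefore ask: *does the historical bonus make the current policy diverse, and can the baseline decide the answer?*

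**Our contributions**

1. We find an energy for the joint dynamics of logits and counts. The bonus dissipates it slowly, while sampling noise replenishes it at a rate set by the baseline (Section 2).
2. We prove that UCB-Mean converges, UCB oscillates and UCB-Con collapses, with sharp orders in each case (Section 3). The results concern the discrete, sampled algorithms.
3. We compare with sampling from the base model (Section 4). UCB-Mean finds a rare correct answer at the best asymptotic rate available to any group-centered rule. UCB-Con is polynomially slower than no training at all.

## 2 Exploration on an Unsolved Question

### 2.1 Preliminaries

Fix a question with $m\ge2$ possible answers, all wrong. The correctness advantage is then zero, and we omit the KL penalty. The policy is $\pi_t=\mathrm{softmax}(\theta_t)$, with $\sum_a\theta_0(a)=0$. Write
$$u=\mathbf 1/m,\qquad P=I-\mathbf 1\mathbf 1^\top/m,\qquad J(\pi)=\mathrm{diag}(\pi)-\pi\pi^\top .$$

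At step $t=0,1,\dots$ we draw $n\ge2$ independent answers $a_1,\dots,a_n\sim\pi_t$, with empirical distribution $X_t$. The counts and bonuses are
$$N_t=n\sum_{s<t}X_s,\qquad b_t(a)=\min\{1,N_t(a)^{-1/2}\}.$$
With $e_a$ the standard basis vectors, the update is
$$\theta_{t+1}=\theta_t+\frac{\eta\gamma_t}{n}\sum_{i=1}^nB_i\,(e_{a_i}-\pi_t).\tag{1}$$
Here $\eta>0$ is the learning rate times the bonus coefficient. The three rules of Song et al. (2025) are:

- **UCB:** $B_i=b_t(a_i)$.
- **UCB-Mean:** $B_i=b_t(a_i)-\frac1{n-1}\sum_{j\ne i}b_t(a_j)$.
- **UCB-Con:** $B_i=b_t(a_i)-\lambda$, for a constant $\lambda\neq0$ (their $b_0$).

Each rule keeps the logits summing to zero, and each has expected update $\eta\gamma_tJ(\pi_t)b_t$.

The *plain* step is $\gamma_t=1$. The *damped* step is $\gamma_t=\gamma(\theta_t)$, where
$$\gamma(\theta)=\frac{Z}{m\,r^{m-1}},\qquad Z=\sum_ae^{\theta(a)},\qquad r=\frac1m\sum_ae^{-\theta(a)}.$$
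Maclaurin's inequality gives $\gamma\le1$, and near the uniform policy $\gamma=1-O(|\theta|^2)$. For $m=2$ we have $\gamma\equiv1$, so the two steps coincide.

### 2.2 The Bonus Acts as a Spring

The following heuristic explains the results and is not used in the proofs. Let $q_t$ be the count imbalance $N_t-ntu$, rescaled by a multiple of $t^{-3/4}$. Near the uniform policy, the mean dynamics are
$$\Delta\theta\approx-\omega_tq,\qquad \Delta q\approx\omega_t\theta-\frac{3q}{4t},\qquad \omega_t\asymp t^{-3/4}.$$
An under-counted answer gains probability until its count catches up. By then it is too likely, and it overshoots. This oscillator loses a fraction of order $1/t$ of its energy per step.

Sampling noise adds energy. Under UCB-Mean the noise enters mainly through the counts and adds order $t^{-3/2}$ per step. Under UCB the uncentered bonus adds order $1/t$. Under UCB-Con the baseline adds a constant. Balancing gain against loss suggests energies of order $t^{-1/2}$, of order one, and without bound.

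## 3 Three Baselines, Three Limits

### 3.1 UCB-Mean Makes the Last Policy Uniform

**Theorem 1 (Informal version of Theorem 5).** *Under UCB-Mean with damped steps, $\pi_t\to u$ almost surely, with Gaussian fluctuations of order $t^{-1/4}$. The counts have twice the asymptotic covariance of independent uniform draws. With plain steps, the same holds with probability $1-O(\eta^2)$ from a fixed neighborhood of $u$.*

Historical exploration alone can therefore give maximal test-time diversity. However, it balances the counts less well than a uniform sampler that ignores them. The factor two does not depend on $\eta$, $n$ or $m$.

### 3.2 Naive UCB Oscillates Forever

**Theorem 2 (Informal version of Theorem 6).** *Under UCB with damped steps, almost surely, at most times the logits are of order one and the count imbalance is of order $t^{3/4}$. For $m=2$, the logarithmic time average of the rescaled state converges to an explicit density that depends only on $\eta/n$.*

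The bonus tends to zero, but the fluctuations it causes persist.

### 3.3 UCB-Con Collapses

**Theorem 3 (Informal version of Theorem 7).** *Under UCB-Con with plain steps, for every $m$ and all $T\ge2n/\eta^2$,*
$$\mathbb E\sum_{t<T}\big(1-|\pi_t|^2\big)\asymp\frac n{\eta^2}\log^2\frac{\eta^2T}{n}.$$
*At most times, one answer accounts for nearly the whole history. With damped steps, the logits also spend a vanishing fraction of time in any bounded set.*

A batch contains two different answers with probability between $1-|\pi_t|^2$ and $(n-1)(1-|\pi_t|^2)$. Thus UCB-Con loses both batch diversity and historical balance, for either sign of $\lambda$.

## 4 Additional Analysis

### 4.1 Smaller Steps and Larger Batches

Gradient noise can usually be made negligible relative to the signal by reducing the step size. With a $1/\sqrt N$ bonus this fails. Under UCB or UCB-Mean we have $|\Delta\theta_t|\le3\eta X_t\cdot b_t$, so the counting bound (13) below gives
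$$|\theta_T-\theta_0|\le3m\big(\eta+2\sqrt{\eta^2T/n}\big).$$
For small $\eta$, the bonus thus needs at least order $n/\eta^2$ steps to move the logits by a constant. By Theorem 3, a constant baseline collapses the policy on that same time scale.

### 4.2 Finding a Rare Correct Answer

Now add a correct answer of initial probability $\varepsilon$. The base model finds it after about $1/\varepsilon$ samples. Let $\Gamma\ge1$ be the ratio of the arithmetic mean to the geometric mean of the initial wrong-answer probabilities.

**Theorem 4 (Informal version of Theorem 8).** *As $\varepsilon\to0$, damped UCB-Mean needs about $1/(\Gamma\varepsilon)$ samples, and no rule with $\sum_iB_i=0$ is asymptotically faster. Plain UCB-Con needs at least $\varepsilon^{-m/(m-1)+o(1)}$ samples.*

## 5 Related Work

### 5.1 Exploration in LLM Post-Training

The three rules are due to Song et al. (2025). Hwang and Hwang (2026) derive collapse thresholds for expected-gradient flows, including a bonus based on counts within the current group. Such a bonus has no memory of earlier batches. Yu et al. (2026) observe that zero-sum advantages leave unsampled logits unchanged, a fact we use in Theorem 8.

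### 5.2 Baselines in Policy Gradient

Chung et al. (2021) and Mei et al. (2022) show that a baseline can decide whether stochastic *natural* policy gradient converges. Arnal et al. (2025) show that it changes the limit of *off-policy* REINFORCE. For on-policy softmax gradients with fixed, distinct mean rewards and small steps, the policy reaches the same optimum with or without a baseline (Mei et al., 2023). Our results show that a count-based reward removes this insensitivity. To our knowledge, no earlier work determines the long-run policy of these three rules. Our control of the logits through $e^{-\theta(a)}$ in Theorem 7 adapts an argument in Lattimore (2026).

### 5.3 Self-Repelling and Oscillatory Dynamics

In the walks of Doshi, Hu and Eun (2023), counts reweight the transition probabilities directly, and repulsion lowers the asymptotic variance. Here counts determine the *velocity* of the logits, and the variance doubles. Benaïm and Gauthier (2017) study self-repelling diffusions. Conserved energies are familiar from learning in games (Mertikopoulos et al., 2018), and oscillation under integral feedback from constrained RL (Stooke et al., 2020).

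Our proofs use three classical devices: a cross term in the Lyapunov function (Villani, 2009), averaging over a fast conservative flow (Freidlin and Wentzell, 2012), and a Poincaré normal form.

## 6 Conclusion and Discussion

In this model, the baseline decides whether historical exploration yields a diverse policy. An analysis of expected gradients cannot detect the difference.

There are two limitations. First, for plain steps and $m\ge3$, our UCB-Mean result is local and we do not determine the limit of UCB. The energy identity is inexact there, and the global behavior remains open. Second, we study one question over a long horizon, without shared parameters or a KL penalty. The results therefore do not contradict the good empirical performance of UCB-Con over tens of epochs. They suggest that its benefit comes from effects outside this regime.

## A Theoretical Results

### A.1 Problem Setup: The Energy

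**Conventions.** $\Delta$ is the forward difference and $|\cdot|$ is the Euclidean norm. $\mathbb E_t$ and $\mathrm{Var}_t$ condition on the batches before step $t$. We often drop time indices. Put $J=J(\pi_t)$ and $\xi_t=X_t-\pi_t$, so that $\mathbb E_t\xi\xi^\top=J/n$.

In Sections A.1–A.3 the rule is UCB-Mean ($\iota=0$) or UCB ($\iota=1$). Constants depend only on $m$, $n$ and $\max\{1,\eta\}$ unless stated otherwise. A time $t\ge1$ is *regular* if the steps are damped or $|\theta_t|\le1$. At regular times, $\gamma_t\lesssim\gamma(\theta_t)$.

**Energy of the logits.** Let $y_a=e^{-\theta(a)}$ and $K(\theta)=r^m-1$, with derivatives taken in $\mathbb R^m$. On the hyperplane $\mathbf 1^\perp$ we have $r\ge1$ and $Z\ge m$. There $K$ has compact sublevel sets, vanishes only at $0$, and equals $|\theta|^2/2+O(|\theta|^3)$ near $0$.

**Lemma 1.** *For $\theta\in\mathbf 1^\perp$ and $g\in\mathbb R^m$,*
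$$\gamma\,\nabla K\cdot Jg=(\pi-u)\cdot g,\qquad |\gamma\,\nabla^2K\,Jg|\lesssim|Pg|,$$
$$(\pi-u)\cdot\nabla K\ge K/m,\qquad |P\nabla K|^2\lesssim K(1+K).$$

*Proof.* We have
$$\nabla K=-r^{m-1}y,\qquad \nabla^2K=r^{m-1}\mathrm{diag}(y)+\tfrac{m-1}m r^{m-2}yy^\top .$$
Since $y_a\pi_a=1/Z$, we get $\mathrm{diag}(y)Jg=(g-(\pi\cdot g)\mathbf 1)/Z$. The first two claims follow from this, $\gamma r^{m-1}=Z/m$ and $y_a\le mr$. Next,
$$(\pi-u)\cdot\nabla K=r^{m-1}(r-m/Z)\ge r^{m-1}(r-1)\ge K/m.$$
The last claim follows from Taylor expansion near $0$, and from $|\nabla K|\le mr^m$ elsewhere. ∎

**Energy of the counts.** For $t\ge1$ let $\bar N=nt/m$, $\bar b=\bar N^{-1/2}$ and $v_a=\sqrt{N_t(a)/\bar N}$. Using $\sum_av_a^2=m$, define
$$U_t=\frac{2\eta}n\Big(\sqrt{mnt}-\sum_a\sqrt{N_t(a)}\Big)=\frac{\eta\sqrt{\bar N}}n\sum_a(1-v_a)^2,\qquad H_t=K(\theta_t)+U_t.$$
Put $\delta=\max_ab_t(a)-\min_ab_t(a)$ and $\beta=\delta+\iota\bar b$. Then $|B_i|\le\beta$. When all counts are positive,
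$$D:=u\cdot b-\bar b=\frac{\bar b}m\sum_a(1-v_a)^2\,\frac{2+v_a}{2v_a}\ \ge\ \frac1m\sum_a\frac{(b(a)-\bar b)^2}{b(a)}\ \ge\ \frac{\delta^2}{4m\max_a b(a)}.\tag{2}$$
At such times, Taylor expansion of the square roots also gives
$$\Delta U=\eta(\bar b-X\cdot b+R_t),\qquad |R_t|\lesssim t^{-3/2}+\sum_aX_t(a)N_t(a)^{-3/2}.\tag{3}$$

**Lemma 2.** *At regular times with all counts positive,*
$$\mathbb E_t\Delta H=-\eta D+d_t+\eta\mathbb E_tR_t+O(\eta^2\beta^2),\qquad d_t:=\eta\Big(\frac{\gamma_t}{\gamma(\theta_t)}-1\Big)(\pi-u)\cdot b.$$

*Proof.* By (1), $|\Delta\theta(a)|\le\eta\gamma_t\beta(X(a)+\pi(a))$. Hence at every regular time, for $k=1,2$,
$$r^{m-1}\sum_ay_a\,\mathbb E_t|\Delta\theta(a)|^k\le(2\eta\beta)^k\,\gamma_t^k/\gamma(\theta_t)\lesssim(\eta\beta)^k.$$
Along one step each $y_a$ changes by a bounded factor. Also $(\sum_ay_a|\Delta\theta(a)|)^2\le mr\sum_ay_a|\Delta\theta(a)|^2$. Taylor's theorem therefore gives
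$$\begin{gathered}\mathbb E_t|\Delta K-\nabla K\cdot\Delta\theta|+\mathbb E_t|\Delta\nabla K-\nabla^2K\Delta\theta|\lesssim\eta^2\beta^2,\\ \mathbb E_t|\Delta\nabla K|\lesssim\eta\beta,\qquad \mathbb E_t(\Delta K)^2+\mathbb E_t|\Delta\nabla K|^2\lesssim(1+K)\eta^2\beta^2.\end{gathered}\tag{4}$$
By Lemma 1, $\nabla K\cdot\mathbb E_t\Delta\theta=\eta(\pi-u)\cdot b+d_t$. Adding the mean of (3) cancels the term $\eta\,\pi\cdot b$. ∎

**A corrected energy.** The dissipation $D$ involves only the counts. A cross term transfers it to the logits. Define
$$x_t=\frac{N_t}n-tu,\qquad \omega_t^2=\frac{\eta\,t^{-3/2}}{2\sqrt{mn}},\qquad q_t=m\omega_tx_t,\qquad \rho_t=\frac{\sqrt{1+H_t}}{\omega_tt}.$$
Note that $\Delta x=X-u$ and $\omega_tt\asymp(\eta^2t)^{1/4}$. For $0<c\le m$ and $t\ge2$, let
$$W_t=x_t\cdot\nabla K(\theta_t),\qquad L_t=\Big(H_t-\frac{cW_t}{t-1}\Big)^+.$$

**Lemma 3.** *There are $c_0,c_1,c_2>0$ such that the following hold at regular times with $\rho_t\le c_0$. First, $L_s=H_s(1+O(\rho_t))$ for $s\in\{t,t+1\}$. Second,*
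$$\mathbb E_t\Delta L=-\Phi/t+O(\rho H/t+\omega^2+\iota/t)+d_t,$$
$$\mathrm{Var}_t\Delta L\lesssim(1+H)(\omega^2H+\iota/t)+\omega^4.$$
*Here $d_t=0$ for damped steps and $|d_t|\lesssim\omega H^2$ for plain steps. The quantity $\Phi$ satisfies:*

1. *if $c=c_1$, then $\Phi\ge c_2H$;*
2. *if $c=3m/8$ and $H\le1$, then $\Phi=\frac34H\,(1+O(\sqrt H+\rho))$.*

*Proof.* We have $\sum_a(1-v_a)^2\asymp U/(\omega t)^2\le\rho^2$ and $v_a^2=1+mx(a)/t$. For small $c_0$, all counts are thus comparable to $\bar N$, and $|x|/t\lesssim\sqrt U/(\omega t)$. Expanding at $v=\mathbf 1$ and using $\eta\bar b=2m\omega^2t$ gives
$$U=\tfrac12|q|^2(1+O(\rho)),\qquad \eta D=\frac{3U}{2t}(1+O(\rho)),\qquad \eta Pb=-m\omega q+O(|q|^2/t).\tag{5}$$
It follows that $\eta\delta\lesssim\omega|q|$, $\eta^2\beta^2\lesssim\omega^2H+\iota/t$ and $\eta|R_t|\lesssim\omega^2$. For plain steps, $|d_t|\lesssim|\theta|^3\eta\delta\lesssim\omega H^2$.

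Lemma 1 gives $|W|/t\lesssim\rho H$. In one step $1+K$ changes by a bounded factor and $U$ by a bounded amount, so $\rho_{t+1}\lesssim\rho_t$. This proves the first claim. For small $c_0$ the positive part is inactive at both times, and so
$$\Delta L=\Delta H-\frac{c\,\Delta W}t+\frac{cW}{t(t-1)}.$$
Write $\Delta W=\Delta x\cdot\nabla K+(x+\Delta x)\cdot\Delta\nabla K$. By (4),
$$\mathbb E_t\Delta W=G+O(|x|\eta^2\beta^2+\eta\beta),\qquad G:=(\pi-u)\cdot\nabla K+\eta\gamma_t\,x\cdot\nabla^2K\,Jb.$$
After division by $t$, this error is $O(\eta^2\beta^2+t^{-2})$. Moreover $t^{-2}\lesssim\omega^2\lesssim\rho/t$. Lemma 2 now gives the drift formula with $\Phi=\frac32U+cG$. The variance bound follows from the same decomposition, (3), (4) and $|P\nabla K|^2\lesssim H(1+H)$.

By Lemma 1, $G\ge K/m-CU$, which gives item 1 for small $c_1$. At $\theta=0$ we have $J=P/m$ and $P\nabla^2KP=P$. So for $H\le1$, (5) gives
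$$G=\tfrac2m(K-U)+O\big((\sqrt H+\rho)H\big),$$
which gives item 2. ∎

**Lemma 4.** *With damped steps, almost surely $\mathbb E_t\Delta H\le C\iota/t+\epsilon_t$ for all large $t$, where $\epsilon_t\ge0$ is adapted and summable.*

*Proof.* Lemma 1 and (4) give $\mathbb E_t\Delta K\le C$. By Lemma 5, $K(\theta_t)/t^{m/(m-1)}$ is almost surely bounded. Since $Z\le m(1+K)^{(m-1)/m}$, so is $Z/t$.

Suppose an answer $a$ is sampled only finitely often. Then $\sum_t\pi_t(a)<\infty$ by Lemma 6. Eventually $|\Delta\theta(a)|\lesssim\pi_t(a)$, so $\theta_t(a)$ converges. But then $t\pi_t(a)=te^{\theta_t(a)}/Z$ is bounded away from zero, a contradiction.

Hence $\max_ab_t(a)\to0$. By (2), the term $-\eta D$ in Lemma 2 eventually absorbs $O(\eta^2\delta^2)$. Take $\epsilon_t=\eta\mathbb E_t|R_t|$ at times with all counts positive, and $\epsilon_t=0$ otherwise. By (3), the sum of $|R_t|$ over those times is at most a constant multiple of $\sum_jj^{-3/2}$. So $\sum_t\epsilon_t$ has finite mean. ∎

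### A.2 Convergence under UCB-Mean

**Theorem 5.** *Run UCB-Mean, and let $\mathcal E=\{\sup_{t\ge1}t^{2/5}H_t<\infty\}$. On this event $\pi_t\to u$.*

*(a) With damped steps, $\Pr(\mathcal E)=1$ for all $m,n\ge2$, $\eta>0$ and $\theta_0$.*

*(b) With plain steps, there is $C=C(m,n)$ such that $\Pr(\mathcal E)\ge1-C\eta^2$ whenever $|\theta_0|\le1/C$.*

*(c) With either step, if $\Pr(\mathcal E)>0$, then conditionally on $\mathcal E$,*
$$\Big(t^{1/4}(\pi_t-u),\ \frac{N_t-ntu}{\sqrt{nt}}\Big)\Rightarrow\mathcal N\Big(0,\frac{\eta}{(mn)^{3/2}}P\Big)\otimes\mathcal N\Big(0,\frac2mP\Big).$$

For independent uniform draws, the second covariance would be $P/m$.

*Proof of (a).* By Lemmas 4 and 5, $H_t$ converges, so $\rho_t\to0$. Lemma 3 with $c=c_1$ gives, eventually,
$$\mathbb E_t\Delta L\le-\frac{c_2H}{2t}+C\omega^2.$$
Lemma 5 then gives $\sum_tH_t/t<\infty$, so the limit of $H_t$ is zero. Now take $c=3m/8$. Eventually,
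$$\mathbb E_t\Delta L\le-\frac{L}{2t}+C\omega^2.\tag{6}$$
We have $(t+1)^{2/5}(1-\frac1{2t})\le t^{2/5}$ and $\sum_tt^{2/5}\omega_t^2<\infty$. So $t^{2/5}L_t$ converges by Lemma 5, and $\mathcal E$ holds. ∎

*Proof of (b).* By enlarging $C$, we may assume that $\eta$ is small. Let $t_0=\lceil S/\eta^2\rceil$, and let $\tau$ be the first $t\ge t_0$ with $H_t>h(t_0/t)^{2/5}$. For $h\le1$ and $t_0\le t<\tau$, we have $\rho_t\lesssim S^{-1/4}$ and $\omega_ttH_t\lesssim S^{1/4}h$.

Choose $S$ large and then $h$ small, both depending only on $m$ and $n$. These times are then regular. Lemma 3 with $c=3m/8$ gives (6) for $t_0\le t<\tau$. If $\tau>t_0$, it also gives $H/2\le L\le2H$ for $t_0\le t\le\tau$.

*Before $t_0$.* Let $t_1=\lceil\eta^{-1/2}\rceil$ and $\Theta_t=\max_{s\le t}|\theta_s|$. Then $\Theta_{t_1}\le|\theta_0|+C\sqrt\eta$. By Azuma's inequality, with probability $1-O(\eta^2)$,
$$\Big|\sum_{s<t}\xi_s\Big|\le t^{2/3}\qquad\text{for all }t_1\le t\le t_0.$$
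On this event $|x_t|\le t\Theta_t+t^{2/3}$. As long as $\Theta_t\le1/(4m)$, all counts lie in $[\bar N/2,3\bar N/2]$, and so
$$|\Delta\theta|\le2\eta\delta\lesssim\eta t^{-3/2}|x_t|\le\eta\,(t^{-1/2}\Theta_t+t^{-5/6}).$$
Gronwall's inequality gives $\Theta_t\le C_S(|\theta_0|+\sqrt\eta)$. For small $|\theta_0|$ and $\eta$, this keeps $\Theta_t\le1/(4m)$ up to $t_0$. It also gives $H_{t_0}\le C'_S(|\theta_0|^2+\eta)\le h/16$.

*After $t_0$.* On the event above, the process $(t/t_0)^{2/5}L_t$, stopped at $\tau$, starts at or below $h/8$. By (6) and Lemma 3, its total positive drift and its total conditional variance are both
$$O\Big(\sum_{t\ge t_0}(t/t_0)^{2/5}\omega_t^2\Big)=O(\eta^2).$$
By Doob's inequality, it stays below $3h/8$ with probability $1-O(\eta^2)$. In that case a finite $\tau$ would satisfy $(\tau/t_0)^{2/5}H_\tau\le3h/4$, contrary to its definition. So $\tau=\infty$. ∎

*Proof of (c).* Let $\tau_\ell$ be the first $t\ge1$ with $H_t>\ell t^{-2/5}$. The events $\{\tau_\ell=\infty\}$ increase to $\mathcal E$, so it suffices to condition on one of them. We work at times $t<\tau_\ell$ beyond a large deterministic time. Constants may now also depend on $\ell$ and $\eta$.

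Put $\zeta=\theta+\mathrm iq$, so that $|\zeta|=O(t^{-1/5})$. Call a term *negligible*, written $\mathrm{ng}$, if it is $O(t^{-27/20})$ plus a martingale difference of size $O(t^{-19/20})$. By (5),
$$\mathbb E_t\Delta\theta=-m\omega\gamma_tJq+O(|q|^2/t),\qquad |\Delta\theta|\lesssim\omega|q|.$$
We also have the exact identity
$$\Delta q=(\omega_{t+1}/\omega_t-1)\,q+m\omega_{t+1}(\pi-u+\xi).\tag{7}$$
Expand $J$ to first order and $\pi$ to second order at $\theta=0$. This gives
$$\Delta\zeta=\mathrm i\omega\zeta-\frac{3(\zeta-\bar\zeta)}{8t}+\omega Q(\zeta)+\mathrm im\omega\xi+\mathrm{ng},\tag{8}$$
where $Q$ is a fixed homogeneous quadratic in $(\zeta,\bar\zeta)$.

We now remove the terms $Q$ and $\bar\zeta$. Split $Q=F_2+F_0+F_{-2}$ so that $F_k(e^{\mathrm i\phi}\zeta)=e^{\mathrm ik\phi}F_k(\zeta)$, and put $F_{-1}=3\bar\zeta/(8\omega t)$. By (8), $\Delta\zeta-\mathrm i\omega\zeta$ is $O(t^{-23/20})$ plus a martingale difference of size $O(\omega)$. Each $F_k$ has derivative $O(t^{-1/5})$ in $\zeta$, and the coefficient of $F_{-1}$ has increments $O(t^{-5/4})$. Therefore $\Delta F_k=\mathrm ik\omega F_k+\mathrm{ng}$.

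It follows that
$$w=\zeta+\sum_{k\in\{2,0,-1,-2\}}\frac{\mathrm iF_k}{k-1}=\zeta+O(t^{-2/5})$$
satisfies $\Delta w=(\mathrm i\omega-\frac3{8t})w+\mathrm im\omega\xi+\mathrm{ng}$. Next,
$$1+\mathrm i\omega-\tfrac3{8t}=e^{\mathrm i\omega}\big(\tfrac t{t+1}\big)^{3/8}+O(t^{-3/2}).$$
Let $\phi_t=\sum_{1\le s<t}\omega_s$. Solving the recursion on $\{\tau_\ell=\infty\}$ gives
$$T^{1/4}e^{-\mathrm i\phi_T}\zeta_T=T^{-1/8}\sum_{1\le t<T\wedge\tau_\ell}(t+1)^{3/8}e^{-\mathrm i\phi_{t+1}}\,\mathrm im\omega_t\xi_t+o_{\Pr}(1).\tag{9}$$
Indeed, the two parts of the negligible terms contribute $O(T^{-1/10})$ and a martingale of variance $O(T^{-1/4})$.

Set $\sigma_1^2=\eta m^{1/2}n^{-3/2}$. On $\{\tau_\ell=\infty\}$ we have $\mathbb E_t\xi\xi^\top\to P/(mn)$. So the conditional Hermitian covariances of the terms in (9) sum to $2\sigma_1^2P+o(1)$.

Their conditional pseudo-covariances sum to $o(1)$. To see this, note that $(t+1)^{3/4}\omega_t$ converges. Also $\sum_t\omega_te^{-2\mathrm i\phi_{t+1}}$ has bounded partial sums, being a Riemann sum for $\int e^{-2\mathrm i\phi}d\phi$ with total error $O(\sum_t\omega_t^2)$. On $\{\tau_\ell<\infty\}$, both covariance sums tend to zero.

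By Lemma 7, conditionally on $\tau_\ell=\infty$, the real and imaginary parts of (9) converge to independent $\mathcal N(0,\sigma_1^2P)$ vectors. This law is invariant under multiplication by a phase. Passing to subsequences along which $e^{\mathrm i\phi_T}$ converges shows that $T^{1/4}\zeta_T$ has the same limit. Finally, substitute
$$\pi-u=\theta/m+O(t^{-2/5}),\qquad N_t-ntu=\frac{nq_t}{m\omega_t}.\qquad∎$$

### A.3 Oscillation under UCB

Logarithmic averages and densities give time $t\le T$ a weight proportional to $1/t$.

**Theorem 6.** *Run UCB with damped steps, for any $m,n\ge2$, $\eta>0$ and $\theta_0$.*

*(a) For each $\varepsilon>0$ there is a deterministic $R$ such that, almost surely, the times with*
$$R^{-1}\le|\theta_t|\le R\qquad\text{and}\qquad R^{-1}\le t^{-3/4}|N_t-ntu|\le R$$
*have lower logarithmic density at least $1-\varepsilon$.*

*(b) Let $m=2$, and put*
$$z_t=\theta_t(1)-\theta_t(2),\qquad w_t=\Big(\frac{\sqrt2\,\eta}n\Big)^{1/2}\,\frac{N_t(1)-N_t(2)}{(nt)^{3/4}}.$$
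*Almost surely, the logarithmic average of the point masses at $(z_t,w_t)$ converges weakly to*
$$\nu_\star(dz\,dw)\propto\cosh^2(z/2)\,\exp\Big(-\frac{3n^2}{4\eta^2}\int_0^{V(z,w)}\frac{I_1(h)}{I_2(h)}\,dh\Big)\,dz\,dw,$$
*where*
$$V=\cosh z-1+\frac{w^2}2,\qquad I_1(h)=\iint_{V\le h}\cosh^2(z/2)\,dz\,dw,\qquad I_2(h)=\iint_{V\le h}\cosh z\,dz\,dw.$$

*Proof.* Constants may depend on $\eta$. Let $\nu_T$ be the logarithmic average of the point masses at $(\theta_t,q_t)\in\mathbf 1^\perp\times\mathbf 1^\perp$. Let $\mathsf H(\theta,q)=K(\theta)+|q|^2/2$.

*Step 1: tightness.* By Lemmas 4 and 5, $H_t/t^{1/10}$ is almost surely bounded, so $\rho_t\to0$. Lemma 3 with $c=c_1$ gives, eventually,
$$\mathbb E_t\Delta L\le\frac{C-c_2H/2}t,\qquad\mathrm{Var}_t\Delta L\lesssim\frac{1+H}t.$$
By Lemma 6, the martingale part of $L_{T+1}$ is $o\big(\sum_{t\le T}(1+H_t)/t\big)$. Summing the drift bound and using $L\ge0$ and (5), we obtain a deterministic $C$ with
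$$\limsup_T\int\mathsf H\,d\nu_T\le C\quad\text{almost surely}.\tag{10}$$

*Step 2: fast motion.* On compact sets of states, for large $t$,
$$\Delta\theta=\eta\gamma\bar b\,\xi+O(\omega),\qquad|\Delta q|+|\Delta U|\lesssim\omega.\tag{11}$$
Let $F$ be smooth and compactly supported. By (5), (7) and (11), we have $\mathbb E_t\Delta F=\omega_t(\mathcal VF+o(1))$ and $\mathrm{Var}_t\Delta F=O(1/t)$, where
$$\mathcal V=-m\gamma\,Jq\cdot\nabla_\theta+m(\pi-u)\cdot\nabla_q.$$
Multiply $\Delta F$ by the decreasing weight $1/(\omega_tt)$ and sum over $t$. The partial sums are bounded, by summation by parts. Their martingale part converges, because $\sum_tt^{-3/2}<\infty$. Hence $\int\mathcal VF\,d\nu_T\to0$ almost surely.

*Step 3: slow motion.* Put $\sigma_2^2=m\eta^2/n^2$. On compact sets, (11) gives $\mathbb E_t\Delta\theta\Delta\theta^\top=\sigma_2^2\gamma^2J/t+o(1/t)$. Keep the second-order Taylor term in Lemma 2 and use (5). For $f\in C_c^\infty([0,\infty))$ this yields $t\,\mathbb E_t\Delta f(H)=\mathcal Gf+o(1)$, where
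$$\mathcal Gf=-\tfrac34|q|^2f'(\mathsf H)+\tfrac12\sigma_2^2\gamma^2\big[f'(\mathsf H)\,\mathrm{tr}(J\nabla^2K)+f''(\mathsf H)\,\nabla K^\top J\nabla K\big].$$
The conditional variances are $O(1/t)$, so the martingale part of $f(H_T)$ is $o(\log T)$. Since $f$ is bounded, $\int\mathcal Gf\,d\nu_T\to0$ almost surely.

Apply Steps 2 and 3 to countable dense families of test functions. Almost surely, every limit point of $\nu_T$ then lies in the set $\mathcal M$ of probability measures satisfying
$$\int\mathsf H\,d\nu\le C,\qquad\int\mathcal VF\,d\nu=0,\qquad\int\mathcal Gf\,d\nu=0\qquad\text{for all }F,f.\tag{12}$$
The set $\mathcal M$ is deterministic and weakly compact. Lemma 1 gives $\mathcal V\mathsf H=0$. So the flow of $\mathcal V$ is complete, and by (12) it preserves every $\nu\in\mathcal M$.

*Step 4: no atom at the origin.* Near the origin, $\mathrm{tr}(J\nabla^2K)=\frac{m-1}m+o(1)$ and $\nabla K^\top J\nabla K\le3\mathsf H/m$. Fix a small $h_0$. Choose $f$ with $f'(h)=(\epsilon/(\epsilon+h))^{1/4}$ times a fixed cutoff that equals one on $[0,h_0]$.

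On that interval $h|f''(h)|\le f'(h)/4$. So $\mathcal Gf\ge0$ on $\{\mathsf H\le h_0\}$ for every $\epsilon>0$, provided $h_0$ is small enough. At the origin $\mathcal Gf=\sigma_2^2(m-1)/(2m)$, while on $\{\mathsf H>h_0\}$ we have $\mathcal Gf=O(\epsilon^{1/4})$. Letting $\epsilon\to0$ in (12) shows that no $\nu\in\mathcal M$ has an atom at the origin.

*Step 5: proof of (a).* The flow has $\dot\theta\ne0$ when $\theta=0\ne q$, and $\dot q\ne0$ when $q=0\ne\theta$. Every orbit other than the origin therefore spends zero time in $\mathcal B=\{\theta=0\}\cup\{q=0\}$. Invariance and Fubini's theorem give $\nu(\mathcal B)=0$ for all $\nu\in\mathcal M$.

Let $\mathcal B_R$ be the closed set on which $|\theta|$ or $|q|$ lies outside $(1/R,R)$. The functions $\nu\mapsto\nu(\mathcal B_R)$ are upper semicontinuous and decrease to zero on the compact set $\mathcal M$. By Dini's theorem they do so uniformly. Now (10) and the portmanteau theorem give (a), since $|q_t|$ is a constant multiple of $t^{-3/4}|N_t-ntu|$.

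*Step 6: proof of (b).* For $m=2$ we have $w=q(1)-q(2)$ and $V=2\mathsf H$. Writing test functions in terms of $V$,
$$\mathcal V=\frac{-w\,\partial_z+\sinh z\,\partial_w}{\cosh^2(z/2)},\qquad\mathcal Gf=\Big(-\tfrac34w\,\partial_w+\frac{\eta^2}{n^2\cosh^2(z/2)}\,\partial_z^2\Big)f(V).$$
Each level set $\{V=h\}$ with $h>0$ is a single periodic orbit. So $\nu\in\mathcal M$ is determined by the law $\mu$ of $V$. Averaging over orbits turns the last condition of (12) into
$$\int(\alpha_2f''+\alpha_1f')\,d\mu=0,$$
where $\alpha_1$ and $\alpha_2>0$ are smooth on $(0,\infty)$. Here $f'$ may be any element of $C_c^\infty((0,\infty))$. Thus $(\alpha_2\mu)'=\alpha_1\mu$ in the sense of distributions. This equation has a one-dimensional space of solutions. By Step 4, at most one probability measure satisfies the last two conditions of (12).

It remains to check that $\nu_\star$ satisfies them. It is normalizable because $I_1/I_2\ge1/2$. Write its density as $\varrho(V)\cosh^2(z/2)$. It is invariant under $\mathcal V$, because the field $\varrho(V)(-w,\sinh z)$ is divergence-free. Integration by parts gives
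$$\begin{aligned}\int\mathcal Gf\,d\nu_\star&=-\iint f'(V)\Big[\tfrac34\varrho(V)\,w^2\cosh^2(z/2)+\frac{\eta^2}{n^2}\varrho'(V)\sinh^2z\Big]dz\,dw\\&=-\int_0^\infty f'(h)\Big[\tfrac34\varrho(h)I_1(h)+\frac{\eta^2}{n^2}\varrho'(h)I_2(h)\Big]dh=0.\end{aligned}$$
For the second equality, write each factor $\psi(V)$ as $-\Psi'(V)$ with $\Psi(h)=\int_h^\infty\psi$. Then integrate by parts in $w$ for the first term and in $z$ for the second. The last equality is the definition of $\varrho$. ∎

### A.4 Collapse under UCB-Con

Let $\kappa=\eta^2/n$ and $j_t=\mathrm{tr}\,J(\pi_t)=1-|\pi_t|^2$.

**Theorem 7.** *Run UCB-Con with any $m,n\ge2$, $\eta>0$, $\lambda\ne0$ and $\theta_0$.*

*(a) With plain steps, whenever $\kappa T\ge2$,*
$$c\log^2(\kappa T)\le\kappa\,\mathbb E\sum_{t<T}j_t\le C\big(|\theta_0|+\log(\kappa T)\big)^2.$$
*Here $C$ depends only on $m$, $\lambda$ and $\max\{1,\eta\}$. The constant $c>0$ may also depend on $\theta_0$.*

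*(b) With plain steps, for each $\varepsilon>0$, the set of $T$ with*
$$\Pr\big(\max_aN_T(a)\ge(1-\varepsilon)nT\big)\ge1-\varepsilon$$
*has logarithmic density one.*

*(c) With damped steps, for each $R$, we have $\mathbb E\,\#\{t<T:|\theta_t|\le R\}=O(\sqrt T\log T)$.*

*Proof. Step 1: the total bonus.* The first $n$ samples of an answer receive a bonus of at most $1$. Its $(n+i)$-th sample receives at most $i^{-1/2}$. So under any rule, for every $k>0$,
$$\sum_tX_t(a)\,b_t(a)\,\mathbf 1\{N_t(a)<k\}\le1+2\sqrt k/n.\tag{13}$$
Taking $k=nT$ gives
$$\eta\,\mathbb E\sum_{t<T}\pi_t\cdot b_t\lesssim\sqrt{\kappa T}.\tag{14}$$
Define
$$g_t=\sum_a\pi_t(a)(1-\pi_t(a))\,b_t(a),\qquad A_T=\kappa\sum_{t<T}\gamma_t^2j_t.$$
Given $\Lambda>0$, split $g_t$ according to whether $N_t(a)<(n\Lambda/\eta)^2$. For plain steps and every bounded stopping time $\tau$, (13) gives
$$\eta\,\mathbb E\sum_{t<\tau}g_t\le\frac{\mathbb EA_\tau}\Lambda+C(1+\Lambda).\tag{15}$$

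*Step 2: the logits stay logarithmic.* Steps are bounded, and
$$\mathbb E_t|\Delta\theta(a)|^2\le\eta^2(Jb)_a^2+C\kappa\pi(a).$$
Since $y_a\pi(a)=1/Z\le1$, we have $\sum_ay_a(Jb)_a^2\le\pi\cdot b$. Also $\nabla r\cdot Jb=(\pi-u)\cdot b/Z\le\pi\cdot b$. Hence
$$\mathbb E_t\Delta r\le C(\eta\,\pi\cdot b+\kappa).$$

Let $\tau$ be the minimum of $T$ and the first time at which $r>r(\theta_0)(\kappa T)^2$. By (14) and Markov's inequality, $\Pr(\tau<T)\le C/(\kappa T)$. Since $A_T\le\kappa T$, it follows that $\mathbb EA_T\le\mathbb EA_\tau+C$. The logits sum to zero and are each at least $-\log(mr)$. Therefore
$$|\theta_t|\le C\ell\quad\text{for }t\le\tau,\qquad\text{where }\ell=|\theta_0|+\log(\kappa T).$$

*Step 3: diversity pushes the logits outward.* We have $|e_a-\pi|\le\sqrt2\,(1-\pi(a))$, so $|Jb|\le\sqrt2\,g_t$. For the same reason, when $a\sim\pi$, the vector $(b(a)-\lambda)(e_a-\pi)$ has total variance at least $\lambda^2j_t/2-2g_t$. Thus
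$$\mathbb E_t\Delta|\theta|^2\ge\tfrac12\lambda^2\kappa\gamma_t^2j_t-C\eta(1+|\theta|)\,g_t.$$
Summing up to $\tau$ gives
$$\mathbb EA_\tau\le C\ell^2+C\ell\,\eta\,\mathbb E\sum_{t<\tau}g_t.$$

For plain steps, (15) with $\Lambda=2C\ell$ proves the upper bound in (a). For damped steps, (14) and $g_t\le\pi_t\cdot b_t$ give $\mathbb EA_T=O(\sqrt T\log T)$. This proves (c), since $\gamma^2j$ is bounded away from zero on $\{|\theta|\le R\}$.

*Step 4: the lower bound.* For plain steps, write $\Delta\theta_t=-\eta\lambda\xi_t+h_t$, where $\mathbb E_t|h_t|\le\sqrt2\,\eta g_t$. The martingale $\eta\lambda\sum_{t<T}\xi_t$ has second moment $\lambda^2\alpha^2$, where $\alpha=(\mathbb EA_T)^{1/2}$. Doob's inequality and (15) with $\Lambda=\alpha$ give
$$\mathbb E\sum_{t<T}|h_t|\lesssim1+\alpha,\qquad\mathbb E\max_{t\le T}|\theta_t|\le|\theta_0|+C(1+\alpha).$$
Since $j_t\ge e^{-2|\theta_t|}/m$, Markov's inequality yields $\alpha^2\ge c\,\kappa Te^{-C\alpha}$. Hence $\alpha\ge c'\log(\kappa T)$, which completes (a).

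*Step 5: proof of (b).* Constants may now depend on all parameters. Fix an integer $k_0$ with $2^{-k_0}<\varepsilon$. For $k\ge k_0$, let $O_k$ be the diameter of the logit path over the window $[2^{k-k_0},2^{k+1}]$. Each time lies in at most $k_0+2$ windows. The decomposition of Step 4, Doob's inequality, Cauchy–Schwarz and (a) give
$$\sum_{k\le k'}\mathbb EO_k\lesssim k'+\sum_{k\le k'}\big(\mathbb EA_{2^{k+1}}-\mathbb EA_{2^{k-k_0}}\big)^{1/2}\lesssim(k')^{3/2}.$$
So $\mathbb EO_k\le k^{3/4}$ on a set of $k$ of density one.

Along this set, with probability tending to one, $O_k\le k^{7/8}$. By (a) and Markov's inequality, with probability tending to one the window also contains a time with $j_t\le2^{-k/2}$. At that time one logit exceeds all the others by $k/4$. The same answer therefore has probability $1-o(1)$ throughout the window.

By Doob's inequality, the accumulated sampling error over the window is $O_{\Pr}(2^{k/2})$. So this answer holds a fraction at least $1-2^{-k_0}-o(1)$ of the history at every $T\in[2^k,2^{k+1}]$. These intervals together have logarithmic density one. ∎

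### A.5 Discovery of a Rare Correct Answer

Add a correct answer $\star$ of initial probability $\varepsilon$, and give the $m$ wrong answers the probabilities $(1-\varepsilon)\pi_0$. Let $\tau_\varepsilon$ be the first step at which $\star$ is sampled. The ratio in Section 4.2 is $\Gamma=Z(\theta_0)/m$. All parameters other than $\varepsilon$ are fixed.

**Theorem 8.** *(a) Every rule of the form (1) with $\sum_iB_i=0$ satisfies*
$$\Pr(\tau_\varepsilon\ge T)\ge\Big(1+\frac{\Gamma\varepsilon}{1-\varepsilon}\Big)^{-nT}.$$
*For UCB-Mean, with damping computed from the centered logits of the wrong answers, $n\varepsilon\tau_\varepsilon$ converges in law as $\varepsilon\to0$ to an exponential variable of rate $\Gamma$.*

*(b) For UCB-Con with plain steps and every $0<p<m/(m-1)$, we have $\Pr(\tau_\varepsilon<\varepsilon^{-p})\to0$ as $\varepsilon\to0$.*

*Proof.* (a) When $\sum_iB_i=0$, the term $-\pi_t$ drops out of (1). Until $\tau_\varepsilon$, the logit of $\star$ is therefore fixed and the other logits follow the $m$-answer update. Factoring the probability of each sample path gives
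$$\Pr(\tau_\varepsilon\ge T)=\mathbb E\prod_{t<T}\Big(1+\frac\varepsilon{1-\varepsilon}\,\frac{Z(\theta_0)}{Z(\theta_t)}\Big)^{-n},$$
where the expectation is over the $m$-answer process. The inequality follows from $Z\ge m$.

For UCB-Mean, Theorem 5(a) gives $Z(\theta_t)\to m$ almost surely. Take $T=\lceil s/(n\varepsilon)\rceil$. By bounded convergence, the expectation tends to $e^{-\Gamma s}$.

(b) Until $\star$ is sampled, the process agrees with the reward-free process on $m+1$ answers. The centered initial logits of that process have norm $O(\log(1/\varepsilon))$. For $T=\lceil\varepsilon^{-p}\rceil$, Theorem 7(a) thus gives
$$\mathbb E\sum_{t<T}j_t=O(\log^2(1/\varepsilon)).$$

Let $\tau'$ be the minimum of $\tau_\varepsilon$ and the first $t$ with $\sum_{s\le t}\pi_s(\star)>1$. For $t\le\tau'$, the logit of $\star$ has moved by at most $\eta(1+|\lambda|)$. So has the sum of the other logits. Hence
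$$\pi_t(\star)\lesssim\varepsilon\prod_{a\ne\star}\pi_t(a)^{1/m}\le\varepsilon\,j_t^{1/m},$$
where we used $\min_{a\ne\star}\pi_t(a)\le1-\max_a\pi_t(a)\le j_t$. A union bound, Markov's inequality and Hölder's inequality now give
$$\Pr(\tau'<T)\le(n+1)\,\mathbb E\sum_{t<T,\ t\le\tau'}\pi_t(\star)\lesssim\varepsilon\,T^{1-1/m}\log^{2/m}(1/\varepsilon)\to0.$$
Since $\tau'\le\tau_\varepsilon$, this proves (b). ∎

### A.6 Technical Lemmas

**Lemma 5 (Robbins and Siegmund, 1971).** *Let $Y_t,\alpha_t,\epsilon_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le Y_t-\alpha_t+\epsilon_t$. Almost surely on $\{\sum_t\epsilon_t<\infty\}$, the sequence $Y_t$ has a finite limit and $\sum_t\alpha_t<\infty$.*

It suffices that the inequality hold for all large $t$ along the path, because finitely many violations can be absorbed into $\epsilon_t$.

**Lemma 6 (Williams, 1991, Chapter 12).** *Almost surely, a square-integrable martingale $M$ converges on $\{\langle M\rangle_\infty<\infty\}$ and satisfies $M_t=o(\langle M\rangle_t)$ otherwise. Almost surely, a sequence of adapted events occurs infinitely often if and only if the sum of their conditional probabilities given the past diverges.*

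**Lemma 7 (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device).** *Let $(Y_{T,t})_{t<T}$ be vector martingale differences for one filtration, bounded by deterministic constants that tend to zero as $T\to\infty$. Suppose $\sum_t\mathbb E_tY_{T,t}Y_{T,t}^\top$ converges in probability to a random matrix $\Sigma$. Then $\sum_tY_{T,t}$ converges stably to a mixed normal law with covariance $\Sigma$. In particular, given an event of positive probability on which $\Sigma$ equals a constant $\Sigma_0$, its conditional law converges to $\mathcal N(0,\Sigma_0)$.*
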